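\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Achievability Proof for the Multiple Access Wiretap Channel with Confidential and Open Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the achievable region of Xu, Caire and Pan for the discrete memoryless multiple access wiretap (MAC-WT) channel with finite alphabets, where each user sends a confidential and an open message. One lower bound on the output entropy of a random code yields both reliability and secrecy. The proof needs no typical sequences, variance estimates or Fourier-Motzkin elimination. It covers the degenerate cases that the original proof excludes, and it shows that the total leakage about the uniformly distributed confidential messages vanishes, not only the leakage rate.
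\end{abstract}

\section{Introduction}

Information theoretic secrecy uses channel noise to hide messages from an eavesdropper \cite{wyner,csiszar}. Tekin and Yener \cite{tekin} studied a Gaussian multiple access wiretap (MAC-WT) channel in which every user has both a confidential and an open message. Xu, Caire and Pan \cite{xu2020} amended their region and stated it for discrete memoryless (DM) channels.

The proof in \cite{xu2020} has three separate parts. Auxiliary rates are found by a Fourier-Motzkin elimination, whose details are omitted. Reliability is taken from the joint typicality analysis of the multiple access channel. Secrecy comes from the mean and variance of the number of codeword pairs that are typical with the eavesdropper's output. That proof bounds the leakage rate (weak secrecy), and it assumes that the differences of mutual informations defining the region are positive.

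Xu, Wong and Caire \cite{xu2022,xu2024} later treated $K$ users and enlarged the region. In \cite{xu2024}, they combine elimination with induction and bound the total leakage (strong secrecy) through a resolvability theorem in variational distance that extends \cite{yassaee2010}. They remove the positivity assumption by a further reduction. For confidential messages alone, Chen, Koyluoglu and Vinck \cite{chen} obtained weak secrecy from the mean size of a typical list and used submodularity to shorten the elimination. Their proof also relies on a separate coding theorem for reliability.

In this paper, we derive reliability and secrecy from a single inequality, a lower bound on the output entropy of a random code. Applied to the legitimate receiver, it says that the output determines the transmitted indices. Applied to the eavesdropper, it says that fixing the confidential messages hardly lowers the output entropy. For two users, the codebook rates are found by intersecting a rectangle with a line.

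Several ideas come from earlier work. Averaging the unsent codewords inside a logarithm, and bounding the logarithm by a small power, are techniques from channel resolvability \cite{hayashi,hou}; see \cite{helal} for resolvability with several senders. Similar averaging is applied to error probabilities in \cite{yassaee2013}. The normalized output entropy of one random codebook is computed in \cite[Lemma~1]{bandemer}. Conditioning on users that have no confidential message appears in \cite{xu2022,xu2024}. Our contribution is the shorter proof, and we claim no new rates.

\section{Channel Model}

Let $\K=\{1,2\}$ be the set of users of a DM channel $p(y,z|x_1,x_2)$ with finite alphabets. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$. For $S\subseteq\K$, write $\bar S=\K\setminus S$ and $X_S=(X_k)_{k\in S}$. For a real vector $v$, write $v(S)=\sum_{k\in S}v_k$. Logarithms are to base $2$, and $[x]^+=\max\{x,0\}$.

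A code of length $n$ has the following parts.
\begin{itemize}
\item User $k$ holds a secret message $M_k$ and an open message $W_k$. All messages are independent and uniform. The rate of a message is its entropy divided by $n$.
\item Encoder $k$ forms $X_k^n$ from $(M_k,W_k)$ and private randomness.
\item The decoder estimates all messages from $Y^n$.
\end{itemize}
Let $P_{\rm e}$ be the average probability that some estimate is wrong, and let $M=(M_k)_{k\in\K}$. A nonnegative tuple $(R_k^{\rm s},R_k^{\rm o})_{k\in\K}$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code has secret and open rates within $\delta$ of these values\footnote{This is the usual convention that boundary points are reached as limits. It is implicit in \cite{xu2020}, whose proof treats strict inequalities. For a tuple that satisfies (\ref{region}) strictly, our construction gives a message of nominal rate $R$ exactly $\lfloor nR\rfloor$ bits.} and satisfies
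\begin{equation}\label{criterion}
P_{\rm e}\le\delta,\qquad I(M;Z^n)\le\delta .
\end{equation}
This implies the secrecy condition $\frac1n I(M;Z^n)\le\delta$ of \cite{xu2020}.

\section{Main Results}

For independent inputs $X_k\sim p(x_k)$ and $S\subseteq\K$, put
\[
b(S)=I(X_S;Y|X_{\bar S}),\qquad e(S)=I(X_S;Z),
\]
and abbreviate $b_k=b(\{k\})$ and $e_k=e(\{k\})$. The following is \cite[Theorem~1]{xu2020}, under the stronger criterion (\ref{criterion}).

\begin{theorem}\label{main}
Fix any input distribution $p(x_1)p(x_2)$. A nonnegative rate tuple is achievable whenever
\begin{equation}\label{region}
\left\{
\begin{aligned}
&R^{\rm s}(S)+R^{\rm o}(S)\le b(S), && S\subseteq\K,\\
&R^{\rm s}(S)\le[b(S)-e(S)]^+, && S\subseteq\K,\\
&R^{\rm s}(\K)+R_k^{\rm o}\le[b(\K)-e_{3-k}]^+, && k\in\K.
\end{aligned}
\right.
\end{equation}
So is every convex combination of such tuples, each with its own input distribution.
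\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

The same coding argument gives the $K$-user statement \cite[Lemma~1]{xu2020}. Only the choice of codebook rates changes.

\begin{theorem}\label{many}
Let $\K=\{1,\dots,K\}$, and fix a DM channel with finite alphabets and any input distribution $\prod_k p(x_k)$. A nonnegative rate tuple is achievable whenever
\begin{equation}\label{regionK}
R^{\rm s}(S)+R^{\rm o}(S\setminus S')\le[b(S)-e(S')]^+
\end{equation}
for all $S'\subseteq S\subseteq\K$. So is every convex combination of such tuples, each with its own input distribution.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:many}.
\end{IEEEproof}

\begin{remark}
Section~\ref{sec:proof} and Appendix~\ref{app:entropy} contain the whole proof of Theorem~\ref{main}. They invoke no coding theorem. The assumption of \cite[Section~IV]{xu2020} that $b(S)>e(S)$ for nonempty $S$ is not made, and its failure needs no separate treatment.
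\end{remark}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

Fix a tuple satisfying (\ref{region}), and write $s_k=R_k^{\rm s}$ and $w_k=R_k^{\rm o}$. We first choose the total rate $t_k$ of each codebook.

\begin{lemma}\label{rates}
There is a vector $t$ such that
\begin{itemize}
\item[(a)] $t_k\ge s_k+w_k$ for all $k\in\K$;
\item[(b)] $t(S)\le b(S)$ for all $S\subseteq\K$;
\item[(c)] the set function $f(S)=t(S)-s(S)-e(S)$ has a minimizer $D\subseteq\K$ with $s(D)=0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If $s(\K)=0$, take $t=w$. Otherwise put $u_k=s_k+\max\{w_k,e_k\}$. Independence of the inputs gives $e_1+e_2\le e(\K)$ and $b(\K)\le b_1+b_2$. We may drop $[\cdot]^+$ from any inequality whose left side is positive. Thus the four inequalities of (\ref{region}) that involve both secret rates give $u_1+u_2\le b(\K)$, whichever terms attain the two maxima. The rectangle
\[
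\min\{u_k,b_k\}\le t_k\le b_k,\qquad k=1,2,
\]
therefore contains a point $t$ with $t_1+t_2=b(\K)$.

This point satisfies (b), and it satisfies (a) because $s_k+w_k\le\min\{u_k,b_k\}$. If $s_k>0$, then also $s_k+e_k\le\min\{u_k,b_k\}$, so $f(\{k\})\ge0$. Finally, $f(\K)=b(\K)-s(\K)-e(\K)\ge0$. Hence $f(S)\ge0=f(\emptyset)$ whenever $s(S)>0$, which gives (c).
\end{IEEEproof}

To obtain strict inequalities, fix $\alpha\in(0,1)$ and replace $(s,w,t)$ by $(\alpha s,\alpha w,\beta t)$, where $\alpha<\beta<1$. Then (a) still holds, and
\begin{equation}\label{bob}
t(S)<b(S)\quad\text{whenever }t(S)>0.
\end{equation}
For $\beta$ close enough to $1$, the replacement strictly raises $f$ on the sets with $s(S)>0$ and does not raise it on the others. By (c), \emph{every} minimizer now has zero secret rate. Let $D$ be a minimizer of largest cardinality, possibly empty. Then
\begin{equation}\label{eve}
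s(D)=0,\qquad f(S)>f(D)\quad\text{for all }S\supsetneq D.
\end{equation}

\subsection{Coding Scheme}

\textbf{Codebook generation.}
A \emph{random code with rates} $r_k\ge0$ has integer index lengths $\ell_k\ge0$ with $|\ell_k-nr_k|<1$. Its codewords $x_k^n(l_k)$, for $k\in\K$ and $l_k\in\{0,1\}^{\ell_k}$, are drawn independently from $\prod_i p(x_{ki})$. They form the public codebook $\C$. User $k$ sends $X_k^n=x_k^n(L_k)$, where $L=(L_k)_{k\in\K}$ is uniform and independent of $\C$. A user of rate zero has just one codeword. We use the code with $r=t$ and $\ell_k=\lfloor nt_k\rfloor$.

\textbf{Encoding.}
The first $\lfloor ns_k\rfloor$ bits of $L_k$ are $M_k$, the next $\lfloor nw_k\rfloor$ bits are $W_k$, and the rest are private fair coin flips. The messages fit by (a).

\textbf{Decoding.}
The receiver finds a most probable value of $L$ given $(Y^n,\C)$ and reads off the messages.

Both parts of the analysis use the next lemma. Throughout, $\epsilon_n$ denotes a sequence that tends to zero.

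\begin{lemma}\label{entropy}
Consider a random code with rates $r$. Let $V$ be $Y$ or $Z$, and put $g(S)=r(S)+H(V|X_S)$. Suppose that $T\subseteq\K$ satisfies $g(S)>g(T)$ for every $S\ne T$ that contains all users of rate zero. Then
\[
H(V^n|\C)\ge\ell(T)+nH(V|X_T)-\epsilon_n .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\subsection{Analysis of the Probability of Error}

Take $V=Y$, $r=t$ and $T=\K$. If $S\ne\K$ contains all users of rate zero, then $t(\bar S)>0$, so $g(S)-g(\K)=b(\bar S)-t(\bar S)>0$ by (\ref{bob}). The chain rule and Lemma~\ref{entropy} give
\[
H(L|Y^n,\C)=\ell(\K)+nH(Y|X_\K)-H(Y^n|\C)\le\epsilon_n .
\]
Every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$. Applying this to the posterior distribution of $L$ shows that the mean of $P_{\rm e}$ over $\C$ is at most $\epsilon_n$.

\subsection{Analysis of the Information Leakage}\label{sec:leak}

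Since $s(D)=0$, the message $M$ is independent of $(L_D,\C)$. Since $(L_D,\C)$ determines $X_D^n$,
\begin{align}
I(M;Z^n|\C)&\le I(M;Z^n|L_D,\C)\nonumber\\
&\le nH(Z|X_D)-H(Z^n|M,L_D,\C).\label{leak}
\end{align}
Fix a value of $(M,L_D)$. The codewords whose indices are consistent with it form a random code with rates $r_k=0$ for $k\in D$ and $r_k=t_k-s_k$ for $k\notin D$. Its law does not depend on the value fixed, and the other codewords are independent of this code and its output. Any $S\ne D$ that contains all its users of rate zero satisfies $S\supsetneq D$, so by (\ref{eve}), with $V=Z$,
\[
g(S)-g(D)=f(S)-f(D)>0 .
\]
Apply Lemma~\ref{entropy} to this code with $T=D$. Its index lengths are zero on $D$, so $H(Z^n|M,L_D,\C)\ge nH(Z|X_D)-\epsilon_n$. By (\ref{leak}), $I(M;Z^n|\C)\le\epsilon_n$.

The mean over $\C$ of the error probability plus the leakage thus tends to zero. For each $n$, choose a codebook for which this sum is at most its mean. The message rates tend to $\alpha$ times the given tuple, and $\alpha<1$ is arbitrary, so the tuple is achievable. For a convex combination, use the respective codes independently on consecutive blocks, with lengths proportional to the weights. The leakages add, and the error probability is at most the sum over the blocks. This proves Theorem~\ref{main}.

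\section{Conclusions}

We proved the achievability of the region of \cite{xu2020} for DM MAC-WT channels with finite alphabets, with strong secrecy and for every product input distribution. The proof consists of an elementary choice of rates and one entropy bound, which is applied once to each channel output.

\appendices

\section{Proof of Lemma~\ref{entropy}}\label{app:entropy}

Put $P_S=\prod_{i=1}^n p(V_i|X_{S,i})$, with $P_\emptyset=\prod_{i=1}^n p(V_i)$. Averaged over $\C$, the pairs $(X_{\K,i},V_i)$ are independent copies of $(X_\K,V)$. Hence $P_S>0$ almost surely, and $-\E\log P_T=nH(V|X_T)$. Also $H(V^n|\C)=-\E\log Q$, where
\[
Q=2^{-\ell(\K)}\sum_{l}p\bigl(V^n\,\big|\,(x_k^n(l_k))_{k\in\K}\bigr).
\]

Given $(L,X_\K^n,V^n)$, the unsent codewords are still independent and have their original laws. So a term whose index $l$ agrees with $L$ for exactly the users in $S$ has conditional mean $P_S$. These terms make up a fraction at most $2^{-\ell(S)}$ of all terms, and there are none unless $S$ contains all users of rate zero. Therefore
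\[
\E[Q\,|\,L,X_\K^n,V^n]\le2^{-\ell(T)}P_T\Bigl(1+\sum_S\Lambda_S\Bigr),
\]
where $\Lambda_S=2^{\ell(T)-\ell(S)}P_S/P_T$ and $S$ runs over the sets in the hypothesis. By Jensen's inequality, for $0<\lambda\le1$,
\begin{multline}\label{jensen}
\ell(T)+nH(V|X_T)-H(V^n|\C)\\
\le\E\log\Bigl(1+\sum_S\Lambda_S\Bigr)\le\frac2\lambda\sum_S\E\Lambda_S^\lambda .
\end{multline}
The last step uses $(1+\sum_S\Lambda_S)^\lambda\le1+\sum_S\Lambda_S^\lambda$ and $\log(1+x)\le2x$.

Independence over $i$ gives $\E\Lambda_S^\lambda\le2^{|\K|}\bigl(\E\,2^{\lambda\xi_S}\bigr)^n$, where the constant accounts for rounding and
\[
\xi_S=r(T)-r(S)+\log\frac{p(V|X_S)}{p(V|X_T)} .
\]
This variable takes finitely many values and has mean $g(T)-g(S)<0$. So $\E\,2^{\lambda\xi_S}$ equals $1$ at $\lambda=0$ and has a negative derivative there. Fix $\lambda$ so small that $\E\,2^{\lambda\xi_S}<1$ for every $S$ in the sum. The right side of (\ref{jensen}) then tends to zero, which proves the lemma.

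\section{Proof of Theorem~\ref{many}}\label{app:many}

Only Lemma~\ref{rates} used $K=2$, so it suffices to derive its conclusion from (\ref{regionK}). We use an exchange argument of the kind familiar from polymatroid intersection \cite{edmonds}.

Entropy is submodular, so for independent inputs $I(X_S;V)=\sum_{k\in S}H(X_k)-H(X_S|V)$ is supermodular in $S$. Hence $f$ and $b(S)=I(X_\K;Y)-I(X_{\bar S};Y)$ are submodular. The minimizers of a submodular function are closed under union and intersection. When (b) holds, this applies to the \emph{tight} sets, those with $t(S)=b(S)$, because they minimize $b(S)-t(S)$.

The vectors $t$ satisfying (a) and (b) form a compact set, which contains $s+w$. Choose $t$ in it to maximize $\min_S f(S)$ and, subject to that, to give $f$ the fewest minimizers. Let $D$ be the smallest minimizer. If $D=\emptyset$, then (c) holds. Otherwise $f(D)<f(\emptyset)=0$.

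Let $k\in D$. Every minimizer contains $k$, so raising $t_k$ slightly would raise $\min f$. Hence $k$ lies in a tight set. Let $S_k$ be the smallest one. Suppose that $t_j>s_j+w_j$ for some $j\in S_k\setminus D$, and move a small amount from $t_j$ to $t_k$. This preserves (a) and (b), since every tight set containing $k$ contains $j$. It raises $f(D)$, lowers $f$ at no minimizer, and leaves all other sets above the old minimum. This contradicts the choice of $t$.

Thus $t_j=s_j+w_j$ on $S\setminus D$, where $S=\bigcup_{k\in D}S_k$ is tight and contains $D$. Consequently,
\begin{align*}
s(S)+w(S\setminus D)&=s(D)+b(S)-t(D)\\
&=b(S)-e(D)-f(D)\\
&>b(S)-e(D).
\end{align*}
By (\ref{regionK}) with $S'=D$, the left side must be zero. So $s(D)=0$, which proves (c) and the theorem.

\begin{remark}
The larger region of \cite[Theorem~3]{xu2024} follows too. That region is obtained by fixing a set $A$ with $s(A)=0$ and using $e(S)=I(X_S;Z|X_A)$ in (\ref{regionK}). This $e$ is still supermodular, so (\ref{bob}) and (\ref{eve}) follow as before. In Section~\ref{sec:leak}, use $D\cup A$ in place of $D$. For $S\supsetneq D\cup A$, we have $g(S)-g(D\cup A)=f(D\cup(S\setminus A))-f(D)>0$, as required.
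\end{remark}

\end{document}
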